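\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Multi-Hop Freshness Game: Age of Information \\ Against an Adversary That Follows the Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source that sends updates to a user over an arbitrary finite directed network. Each link transmits at the times of a Poisson process with a fixed rate in $[1,\Lambda]$, on one of $N_{sub}\geq 2$ sub-carriers. An adaptive adversary may block one sub-carrier per link, and on average it blocks at most $\alpha$ links. Let $\mu\geq 2$ be the average age of the user without the adversary. We show that, in every such network, the largest increase in age that the adversary can force lies between $\Phi$ and $5\Phi+O(\sqrt{\mu\log\mu})$, where $\Phi$ is computed from a recursion for a single update. Up to the same additive error, the increase is also at most $\frac{3\alpha\Lambda}{2N_{sub}(N_{sub}-1)}$ times the \emph{variance of the unjammed age}. Next, for a line of $H$ unit-rate links, we find the value of the game within $O(\sqrt{H\log H})$ for every budget. For $\alpha\leq 1$, the increase is $\frac{\alpha H}{2N_{sub}(N_{sub}-1)}$ to this accuracy, and it is attained by blocking one link at a time. Permanently blocking a fixed link adds only $\frac{1}{N_{sub}-1}$. Finally, for sequences of networks with $\mu\to\infty$ and fixed $\Lambda$ and $N_{sub}$, we characterize when diversity keeps the increase $o(\mu)$. It does so against every fixed budget if and only if it does so against one moving jammer, and if and only if it does so against every placement of $O(\mu)$ static jammers.
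\end{abstract}

\begin{IEEEkeywords}
Age of information, jamming adversary, multi-hop networks, frequency diversity, first passage percolation.
\end{IEEEkeywords}

\section{Introduction}
Remote monitoring, vehicle coordination and industrial control act on the most recent data available, and this data often travels over many wireless hops. The \emph{age of information} measures how stale it is. At time $t$, the age of a user is $t$ minus the generation time of the newest update that the user has received \cite{kaul,survey}.

The effect of an adversary on the age has been studied mostly for a single hop, see e.g., \cite{xiao,garnaev,sinha,power,kriouile}. The work closest to ours is the freshness game of Banerjee and Ulukus \cite{game}. There, an adversary blocks a fraction $\alpha$ of the time slots, and its best blocking sequence against a stationary randomized scheduler is one consecutive block. The average age grows linearly with the horizon without diversity, and it stays bounded when the transmitter hops over $N_{sub}$ sub-carriers. Consecutive attacks also arise in remote estimation \cite{zhang}, where two-hop relays have been considered \cite{gan}. For larger networks, \cite{ring,robust} study jammers that cut fixed links of the gossip model of \cite{yates}. The delay of a single message has been studied under static link lengthening \cite{fulkerson} and under moving link faults \cite{chlebus}. In contrast to these works, we consider a stream of updates, an arbitrary topology, and an energy-limited adversary that moves adaptively.

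The question left by \cite{game} is how much of the protection given by diversity survives over many hops. Consider a line of $H$ unit-rate links. Blocking one sub-carrier of a fixed link, even permanently, raises the age from $H$ to only $H+\frac{1}{N_{sub}-1}$. This suggests that a long network hardly notices one jammer, but the suggestion is false. The jammer can follow one update from link to link. Later updates catch up with the slowed one and are delayed with it at no extra cost, so that the damage is quadratic in the length of the chase. The consecutive block of \cite{game} thus becomes a path in space and time, and it raises the average age by a constant fraction of $H$.

In this paper, we analyze this effect for a given user in an arbitrary network whose links transmit at Poisson times with fixed rates in $[1,\Lambda]$. Our bounds have an additive error $O(\sqrt{\mu\log\mu})$, where $\mu$ is the unjammed age. The error does not otherwise depend on the network or on the budget, so the bounds are informative for networks with many hops. First, we determine the worst-case increase in age within a factor of $5$, and show that chasing periodically selected updates is optimal within this factor (Theorem~\ref{th:value}). Next, we bound the increase by a multiple of the variance of the unjammed age (Theorem~\ref{th:variance}). Thus, a statistic that can be measured without any attack certifies robustness against all attacks. For the unit-rate line, we find the exact leading term of the value for every budget (Theorem~\ref{th:line}). Finally, we give necessary and sufficient conditions under which no fixed budget changes the leading term of the age in a growing network (Theorem~\ref{th:immune}). Large two-dimensional grids satisfy them, and strips of fixed width do not.

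Our proofs use several ideas from first passage percolation. The unjammed age is a first passage time \cite{maranzatto}. Our recursion is a controlled version of the linear set recursions in \cite{yates,aldous}, and our concentration bound follows the martingale approach of \cite{kesten,aldous}. Bounding a variance from below through the probabilities that links lie on the optimal path appears in \cite{newman}. Our adaptive version resembles an inequality for decision trees in \cite{odonnell}. The use of Talagrand's inequality for passage times comes from \cite{bks}. The main new step, in Lemmas~\ref{lem:local} and \ref{lem:cover}, passes from one update to the whole stream, in which a single blocking action may delay many updates at once.

\section{System Model and Problem Formulation}
\subsection{Multi-Hop Network Model with Diversity}
The network is a finite directed graph with link set $E$, a source $o$ and a user $z\neq o$. Every node is reachable from $o$. Link $e$ has transmission \emph{opportunities} at the times of a Poisson process of rate $\lambda_e$, independently of the other links. We choose the unit of time so that $1\leq\lambda_e\leq\Lambda$. This is the continuous-time counterpart of stationary randomized scheduling. The rates are fixed, and the links do not interfere with each other.

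The source always has a fresh update, and all nodes start with an update generated at time $0$. At an opportunity of link $e$, the tail of $e$ selects one of its updates and one of $N_{sub}\geq 2$ sub-carriers. The update reaches the head of $e$ at once, unless that sub-carrier is blocked, in which case the opportunity is \emph{lost}. Let $\tau_v(t)$ be the generation time of the newest update at node $v$, with $\tau_o(t)=t$. The age of the user is $a(t)=t-\tau_z(t)$. We write
\begin{align}
\epsilon=\frac{1}{N_{sub}}\leq\frac12, \qquad u=\frac{\epsilon}{1-\epsilon}=\frac{1}{N_{sub}-1}\leq 1.
\end{align}

The adversary blocks at most one sub-carrier of each link at any time. Let $b_e(t)=1$ if it blocks a sub-carrier of link $e$ at time $t$, and $b_e(t)=0$ otherwise. We then simply say that link $e$ is blocked. Over an integer horizon $T$, the adversary must satisfy
\begin{align}\label{eq:budget}
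\int_0^T\sum_{e\in E}b_e(t)\,dt\leq\alpha T
\end{align}
on every sample path, where $\alpha>0$ may exceed $1$. We set $b_e(t)=0$ for $t>T$. Both sides may randomize, and both observe all earlier opportunities together with the sub-carriers chosen at them. Neither side knows the choice of the other side for the current opportunity.

The choice of sub-carriers can be removed from the game. Let the adversary hold a guess of the sub-carrier on every link, which it blocks when $b_e(t)=1$. We call an opportunity \emph{exposed} if the guess is right. Suppose that the transmitters choose their sub-carriers uniformly, or that the adversary draws a new uniform guess after each opportunity. In either case, the opportunities are exposed independently with probability $\epsilon$. An opportunity is lost if and only if it is exposed and its link is blocked. We work in this reduced model, with every node forwarding its newest update. An attack $b$ is any process that is predictable in a filtration in which the exposed and unexposed opportunities are independent Poisson processes. We study
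\begin{align}\label{eq:value}
\Delta^*=\limsup_{T\to\infty}\ \sup_{b\text{ satisfying (\ref{eq:budget})}}\ \frac1T\,\E\int_0^Ta(t)\,dt.
\end{align}
We define $\Delta_1^*$ in the same way, with the additional constraint $\sum_eb_e(t)\leq1$ used in \cite{game}. It corresponds to one moving jammer.

Our upper bounds are guaranteed by uniform hopping and newest-first forwarding. The attacks in our lower bounds use uniform guesses, and depend only on the times of the opportunities and on which of them are exposed. Against such an attack, newest-first forwarding is optimal on every sample path. Hence, all our bounds hold for both the upper and the lower value of the original game.

\subsection{Age and Delivery Delays}
A \emph{journey} is a sequence of opportunities at increasing times along a directed walk that starts at $o$. For $s>0$, define the delivery delay
\begin{align}
D_s=\inf\{t:\tau_z(t)\geq s\}-s.
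\end{align}
Then $s+D_s$ is the earliest end time of a journey to $z$ that starts at or after $s$ and uses no lost opportunity. In particular, $s+D_s$ is nondecreasing in $s$. Since $a(t)$ is the measure of $\{s\in(0,t]:s+D_s>t\}$, we have
\begin{align}\label{eq:area}
\int_0^Ta(t)\,dt=\int_0^T\min\{D_s,T-s\}\,ds\leq\sum_{s=1}^T(D_s+1).
\end{align}

Let $D_s^0$ be the delay when no link is blocked, and let $\bar D_s$ be the delay when all links are always blocked. Then $D_s^0\leq D_s\leq\bar D_s$. By memorylessness, $D_s^0$ has the distribution of the passage time
\begin{align}\label{eq:fpp}
Z=\min_{\Gamma}\sum_{e\in\Gamma}\frac{\xi_e}{\lambda_e},
\end{align}
where $\Gamma$ ranges over the paths from $o$ to $z$ and the $\xi_e$ are independent unit exponentials. This is also the stationary distribution of the unjammed age \cite{maranzatto}. Similarly, $\bar D_s$ has the distribution of $(1+u)Z$. With $\mu=\E Z$, we obtain
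\begin{align}\label{eq:trivial}
\mu\leq\Delta_1^*\leq\Delta^*\leq(1+u)\mu\leq2\mu.
\end{align}
The bound $(1+u)\mu$ is the analogue of the bound $\frac{NN_{sub}}{N_{sub}-1}$ in \cite{game}. It charges the adversary nothing for blocking the whole network. Our goal is to locate $\Delta^*$ in this range.

Throughout, we assume $\mu\geq2$ and write $r=20\sqrt{\mu\log\mu}$, where the logarithm is natural. The constants in $O(r)$ are absolute.

\section{Analysis of a Single Update}
We begin with an adversary that cares about one update only. Let $S_t$ be the set of nodes that hold this update or a newer one, $t$ time units after its generation. Let $\partial S$ be the set of links from $S$ to its complement. For $e\in\partial S$, let $S+e$ be $S$ together with the head of $e$. Each link $e\in\partial S$ moves the process from $S$ to $S+e$ at rate $\lambda_e(1-\epsilon b_e(t))$. Let $Z^b$ be the time at which $z$ is reached, and let $K^b=\int_0^{Z^b}\sum_eb_e(t)\,dt$ be the energy spent. For a price $\theta\geq0$, we define
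\begin{align}
W_\theta(S)=\sup_b\E\big[Z^b-\theta K^b\,\big|\,S_0=S\big],\qquad \Psi(\theta)=W_\theta(\{o\})-\mu.
\end{align}
A \emph{rule} is an attack that blocks a subset of $\partial S_t$ determined by $S_t$, and stops when $z$ is reached. The following lemma computes $W_\theta$.

\begin{lemma}\label{lem:rec}
We have $W_\theta(S)=0$ if $z\in S$. For the other sets $S$ containing $o$, $W_\theta$ is the unique solution of
\begin{align}\label{eq:rec}
\sum_{e\in\partial S}\Big[\lambda_e\delta_e-(\epsilon\lambda_e\delta_e-\theta)^+\Big]=1,\qquad \delta_e=W_\theta(S)-W_\theta(S+e).
\end{align}
The rule that blocks the links with $\epsilon\lambda_e\delta_e>\theta$ is optimal. Moreover, $\delta_e\geq0$ and $\sum_{e\in\partial S}\lambda_e\delta_e\leq2$. The function $\Psi$ is continuous, convex and nonincreasing, with $\Psi(0)=u\mu$ and $\Psi(\theta)=0$ for $\theta\geq\epsilon$.
\end{lemma}

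\begin{Proof}
The left side of (\ref{eq:rec}) is a continuous, strictly increasing function of $W_\theta(S)$ onto the real line. Hence, backward induction on $|S|$ gives a unique solution $W$. Before time $Z^b$, the process
\begin{align}\label{eq:Y}
Y_t=t-\theta\int_0^t\sum_eb_e(t')\,dt'+W(S_t)
\end{align}
has drift
\begin{align}
1-\theta\sum_eb_e-\sum_{e\in\partial S_t}\lambda_e(1-\epsilon b_e)\delta_e.
\end{align}
By (\ref{eq:rec}), the drift is nonpositive for every attack, and it is zero for the stated rule. Since $Z^b$ has a finite mean, optional stopping shows that $W=W_\theta$ and that the rule is optimal.

Starting from $S$, the adversary can simulate the process started from $S+e$ on the same opportunities, and play the optimal rule of the simulation. The energy is the same, and the real delivery is no earlier. Thus, $\delta_e\geq0$. Now (\ref{eq:rec}) gives $(1-\epsilon)\sum_e\lambda_e\delta_e\leq1$.

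There are finitely many rules, so $\Psi$ is a maximum of finitely many nonincreasing affine functions. For $\theta=0$, blocking all links is optimal, which gives $\Psi(0)=u\mu$. Finally, let $h(S)$ be the mean time to reach $z$ from $S$ without blocking. Its differences $\delta_e$ are nonnegative and satisfy $\sum_{e\in\partial S}\lambda_e\delta_e=1$. Hence, $\epsilon\lambda_e\delta_e\leq\epsilon$, and $h$ solves (\ref{eq:rec}) when $\theta\geq\epsilon$.
\end{Proof}

Next, we show that $\Psi$ bounds the delay with high probability, and not only in expectation.

\begin{lemma}\label{lem:conc}
We have $\Var(Z)\leq\mu$. If $r\leq\mu$, then for every attack $b$ and every $\theta\geq0$,
\begin{align}
\Pp\big(Z^b>\mu+\Psi(\theta)+\theta K^b+r\big)&\leq2\mu^{-4},\label{eq:up}\\
\Pp(Z<\mu-r)&\leq\mu^{-4}.\label{eq:low}
\end{align}
\end{lemma}

\begin{Proof}
Without blocking, $t+h(S_t)$ stopped at delivery is a martingale that starts at $\mu$ and ends at the delivery time, which we identify with $Z$. Since $\lambda_e\geq1$, the rate of its predictable quadratic variation is $\sum_e\lambda_e\delta_e^2\leq(\sum_e\lambda_e\delta_e)^2=1$. This gives $\Var(Z)\leq\mu$, as in \cite{aldous}.

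Now let $r\leq\mu$ and $\eta=r/(10\mu)$. Then $\eta\leq\frac1{10}$ and $e^{-\eta^2\mu}=\mu^{-4}$. The process $Y_t$ in (\ref{eq:Y}) has nonpositive drift and jumps $-\delta_e\leq0$, and Lemma~\ref{lem:rec} gives $\sum_e\lambda_e\delta_e^2\leq4$. Since $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, the process $\exp(\eta Y_t-2\eta^2t)$ stopped at $Z^b$ is a supermartingale. By Fatou's lemma and Markov's inequality, with probability at least $1-\mu^{-4}$,
\begin{align}\label{eq:self}
Z^b\leq\mu+\Psi(\theta)+\theta K^b+\eta\mu+2\eta Z^b.
\end{align}
For $\theta=0$, (\ref{eq:self}) implies $Z^b\leq3\mu$. When both versions of (\ref{eq:self}) hold, its last two terms sum to at most $7\eta\mu\leq r$. This proves (\ref{eq:up}).

For (\ref{eq:low}), we return to $h$ and use $e^x\leq1+x+x^2$ for $0\leq x\leq1$. Without blocking, $\exp(-\eta(t+h(S_t))-\eta^2t)$ stopped at delivery is a supermartingale. Hence, $(1+\eta)Z\geq(1-\eta)\mu$ with probability at least $1-\mu^{-4}$. On this event, $Z\geq\mu-2\eta\mu\geq\mu-r$.
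\end{Proof}

We will use one consequence repeatedly. Since $\E\bar D_s^2\leq4(\mu^2+\mu)$, every event $B$ satisfies
\begin{align}\label{eq:bad}
\E[D_s\one_B]\leq\E[\bar D_s\one_B]\leq3\mu\sqrt{\Pp(B)}.
\end{align}

In the following lemma, we relate the delay that an adaptive adversary can cause to the fluctuations of the unjammed network. Define
\begin{align}\label{eq:nu}
\nu=\frac{\epsilon^2\Lambda}{1-\epsilon}\Var(Z)=\frac{\Lambda\Var(Z)}{N_{sub}(N_{sub}-1)}.
\end{align}

\begin{lemma}\label{lem:var}
Every rule satisfies $\E Z^b-\mu\leq\sqrt{\nu\,\E K^b}$. Consequently, $\Psi(\theta)\leq\frac{\nu}{4\theta}$ for all $\theta>0$.
\end{lemma}

\begin{Proof}
We construct the attacked process from the variables $\xi_e$ in (\ref{eq:fpp}). A link becomes \emph{active} when its tail joins $S_t$. While active, it accumulates work at rate $\lambda_e(1-\epsilon b_e(t))$. When the work reaches $\xi_e$, the link \emph{fires}: its head joins $S_t$, if it is not there already, and the link becomes inactive for good. After $z$ is reached, we continue without blocking until all links have fired.

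Let $\mathcal F_t$ be the history of the firings. Given $\mathcal F_t$, the remaining amounts of work of the unfired links are independent unit exponentials. Hence, $S_t$ has the correct law. Note that a rule blocks only active links.

Let $\Gamma$ be the almost surely unique minimizing path in (\ref{eq:fpp}), and let $\pi_e(t)=\Pp(e\in\Gamma\,|\,\mathcal F_t)$. Link $e$ is active for a total time $\xi_e/\lambda_e+\epsilon\int_0^\infty b_e(t)\,dt$. Following $\Gamma$ in the attacked process gives $Z^b\leq Z+\epsilon\sum_{e\in\Gamma}\int_0^\infty b_e(t)\,dt$. Therefore,
\begin{align}\label{eq:response}
\E Z^b-\mu\leq\epsilon\,\E\int_0^\infty\sum_eb_e(t)\pi_e(t)\,dt.
\end{align}

Now consider the martingale $M_t=\E[Z\,|\,\mathcal F_t]$. It tracks the \emph{unjammed} passage time while the \emph{attacked} process reveals the $\xi_e$. When link $e$ fires, the conditional law of its remaining work changes from a unit exponential to the constant $0$, and the laws for the other links do not change. For a Lipschitz function $f$ and a unit exponential $\xi$, integration by parts gives $\E f(\xi)-f(0)=\E f'(\xi)$. Also, $\partial Z/\partial\xi_e=\one\{e\in\Gamma\}/\lambda_e$ almost everywhere. Thus, $M$ jumps by $-\pi_e(t-)/\lambda_e$ when $e$ fires at time $t$.

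The variance of $Z$ is at least the expected sum of the squared jumps of $M$. A blocked link fires at rate $\lambda_e(1-\epsilon)$. Counting only the firings of blocked links, we get
\begin{align}\label{eq:fluct}
\Var(Z)\geq\frac{1-\epsilon}{\Lambda}\,\E\int_0^\infty\sum_eb_e(t)\pi_e(t)^2\,dt.
\end{align}
The first claim follows from (\ref{eq:response}), (\ref{eq:fluct}) and the Cauchy--Schwarz inequality. Since a rule attains $\Psi(\theta)$, we obtain $\Psi(\theta)\leq\max_{k\geq0}(\sqrt{\nu k}-\theta k)=\frac{\nu}{4\theta}$.
\end{Proof}

The first inequality of Lemma~\ref{lem:var} is an equality on a unit-rate line, for the rule that always blocks the link at which the update waits.

\section{Analysis of Age in General Networks}
We now return to the stream of updates. The first lemma turns a rule for one update into an attack on the average age.

\begin{lemma}\label{lem:chase}
Consider a rule with $\E Z^b=\mu+d$ and $\E K^b=k$. For every $P>k/\alpha$ and $c\in[0,1]$,
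\begin{align}\label{eq:chase}
\Delta^*\geq\mu+cd-\frac{c^2P}{2}.
\end{align}
If the rule blocks at most one link at a time and $P\geq(1+u)\mu$, then also $\Delta_1^*\geq\mu+cd-\frac{c^2P}{2}-2\sqrt\mu$.
\end{lemma}

\begin{Proof}
At each time $iP$, $i=1,2,\ldots$, the adversary starts a simulation of the single-update process under the rule. A simulation uses the real opportunities, but treats an exposed opportunity as lost only when its own rule blocks the link. The adversary blocks a link whenever some simulation does.

The real network loses every opportunity that a simulation loses. Thus, $\E D_{iP}\geq\mu+d$. Since $s+D_s$ is nondecreasing, $\E D_{iP+y}\geq\mu+d-y$ for $y\geq0$. We use this bound for $0\leq y\leq cP$, and the bound $\E D_{iP+y}\geq\mu$ for $cP<y<P$. Averaging over $y$ gives the right side of (\ref{eq:chase}). The minimum in (\ref{eq:area}) reduces the expected integral by at most $\E\bar D_s^2$, which does not grow with $T$.

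The energies of the simulations form a stationary ergodic sequence with mean $k<\alpha P$, since they are one fixed function of the time shifts of the Poisson processes. Hence, the probability that (\ref{eq:budget}) would be violated tends to $0$. We let the adversary stop when its budget is exhausted. By (\ref{eq:bad}), this changes the average age by $o(1)$ as $T\to\infty$.

For the second claim, the adversary ends each simulation when the next one begins. This reduces $d$ by at most $\E(Z^b-P)^+\leq\E(\bar D_s-\E\bar D_s)^+\leq2\sqrt\mu$.
\end{Proof}

For a converse, we cannot sum Lemma~\ref{lem:conc} over the updates, because the same energy would be counted many times. Instead, we assign each blocking action to the generation time of the update that it obstructs. Fix an attack $b$. For an interval $I=[s,s+j)$, define
\begin{align}
b_e^I(t)=b_e(t)\,\one\{\tau_{\mathrm{tail}(e)}(t-)\in I\},\qquad K(I)=\int_0^T\sum_eb_e^I(t)\,dt,
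\end{align}
where $\tau$ is evaluated under the full attack $b$. The process $b^I$ is predictable, so it is itself an attack. For disjoint intervals, the energies $K(I)$ sum to at most $\alpha T$. Let $D_s^I$ be the delay when only $b^I$ is applied. The next lemma shows that $b^I$ retains the effect of $b$ on update $s$, up to a delay of about $j$.

\begin{lemma}\label{lem:local}
For $I=[s,s+j)$, we have $D_s^I\geq\min\{D_s,\ j+D_{s+j}^0\}$.
\end{lemma}

\begin{Proof}
Consider a journey that attains $D_s^I$. If none of its opportunities is lost under $b$, then $D_s^I\geq D_s$. Otherwise, let the first one that is lost under $b$ occur at time $t$, on a link with tail $v$. The earlier part of the journey succeeds under $b$, so $\tau_v(t-)\geq s$. The opportunity is not lost under $b^I$, so $\tau_v(t-)\notin I$. Hence, $\tau_v(t-)\geq s+j$, that is, node $v$ holds an update generated at or after $s+j$. It also does so in the unjammed network, where this update can follow the rest of the journey. Thus, $s+j+D_{s+j}^0\leq s+D_s^I$.
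\end{Proof}

In the following lemma, a covering argument converts a bound for one update into a bound on the average age.

\begin{lemma}\label{lem:cover}
Let $w>0$ and $\theta_0\in(0,\infty]$. If $\Psi(\theta)\leq\frac{w}{4\theta}$ for all finite $\theta\in(0,\theta_0]$, then
\begin{align}
\Delta^*\leq\mu+\frac{w}{2\theta_0}+\frac32\alpha w+O(r).
\end{align}
\end{lemma}

\begin{Proof}
By (\ref{eq:trivial}), we may assume $r\leq\mu$. Fix an attack $b$ that satisfies (\ref{eq:budget}), and let $J=\lceil\frac{w}{2\theta_0}+6r\rceil$. For each integer $j$ with $J<j\leq2\mu$, let $\theta_j=\frac{w}{2(j-2r)}$, so that $\theta_j\leq\theta_0$. We call an integer $s\in[1,T]$ \emph{good} if $D_s\leq3\mu$ and if, for every such $j$ and $I=[s,s+j)$,
\begin{align}\label{eq:good}
D_{s+j}^0\geq\mu-r,\qquad D_s^I\leq\mu+\Psi(\theta_j)+\theta_jK(I)+r.
\end{align}
We apply (\ref{eq:up}) to $b$ with $\theta=0$ and to each $b^I$ with $\theta=\theta_j$, and we apply (\ref{eq:low}) to each $D^0_{s+j}$. By the union bound, $s$ fails to be good with probability at most $8\mu^{-3}$. By (\ref{eq:bad}), this event contributes $O(1)$ to $\E D_s$.

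The rest of the argument is on a fixed sample path. Let $\mathcal I$ be the family of intervals $[s,s+j)$ such that $s$ is good and $j$ is an integer with $J<j\leq D_s-\mu$. At least $D_s-\mu-J-1$ of these intervals start at a given good $s$. Hence,
\begin{align}\label{eq:count}
\sum_{s\text{ good}}D_s\leq(\mu+J+1)T+|\mathcal I|.
\end{align}
For $I=[s,s+j)\in\mathcal I$, Lemma~\ref{lem:local} and the first part of (\ref{eq:good}) give $D_s^I\geq\mu+j-r$. The second part of (\ref{eq:good}) then gives $j-2r\leq\frac{w}{4\theta_j}+\theta_jK(I)$. Substituting $\theta_j$, we obtain
\begin{align}\label{eq:price}
(j-2r)^2\leq wK(I).
\end{align}

Now select a longest interval of $\mathcal I$, remove it together with all intervals that intersect it, and repeat until no interval remains. The selected intervals are disjoint. A selected interval of length $j$ intersects at most $j+i-1$ intervals of length $i$. Since $J\geq6r$, the number of intervals removed with it is at most
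\begin{align}
\sum_{i=J+1}^{j}(j+i-1)\leq\frac32j^2-Jj\leq\frac32(j-2r)^2.
\end{align}
Summing over the selected intervals and using (\ref{eq:price}) and (\ref{eq:budget}), we get $|\mathcal I|\leq\frac32w\alpha T$. Inserting this in (\ref{eq:count}), taking expectations and using (\ref{eq:area}) gives the result.
\end{Proof}

\subsection{Value of the Game}
The next theorem determines the worst-case increase in age from the recursion (\ref{eq:rec}). Define
\begin{align}\label{eq:Phi}
\Phi=\max_{0\leq\theta\leq\frac{1}{2\alpha}}2\alpha\theta\,\Psi(\theta).
\end{align}

\begin{theorem}\label{th:value}
For every network with rates $\lambda_e\geq1$ and $\mu\geq2$, every $N_{sub}\geq2$ and every $\alpha>0$,
\begin{align}
\Phi\ \leq\ \Delta^*-\mu\ \leq\ 5\Phi+O\big(\sqrt{\mu\log\mu}\big).
\end{align}
The lower bound is approached by the periodic attacks of Lemma~\ref{lem:chase}.
\end{theorem}

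\begin{Proof}
Let $\theta$ attain the maximum in (\ref{eq:Phi}). Let the optimal rule for $\theta$ have parameters $d$ and $k$ as in Lemma~\ref{lem:chase}, so that $\Psi(\theta)=d-\theta k$. We take $c=2\alpha\theta$ and let $P$ decrease to $k/\alpha$ in (\ref{eq:chase}). This gives $\Delta^*-\mu\geq c(d-\theta k)=\Phi$.

For the upper bound, note that $\Phi>0$, since $\Psi$ is continuous and $\Psi(0)>0$. By (\ref{eq:Phi}), Lemma~\ref{lem:cover} applies with $w=2\Phi/\alpha$ and $\theta_0=\frac{1}{2\alpha}$. It gives $\Delta^*-\mu\leq2\Phi+3\Phi+O(r)$.
\end{Proof}

\subsection{A Bound in Terms of the Unjammed Age}
The recursion (\ref{eq:rec}) may have exponentially many states, and it requires knowledge of the topology. The bound in the following theorem needs only $\Lambda$ and the first two moments of the age that the user observes when there is no attack.

\begin{theorem}\label{th:variance}
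For every network with rates in $[1,\Lambda]$ and $\mu\geq2$, every $N_{sub}\geq2$ and every $\alpha>0$,
\begin{align}
\Delta^*-\mu\leq\frac{3\alpha\Lambda}{2N_{sub}(N_{sub}-1)}\Var(Z)+O\big(\sqrt{\mu\log\mu}\big),
\end{align}
where $Z$ has the stationary distribution of the unjammed age.
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:var}, we can apply Lemma~\ref{lem:cover} with $w=\nu$ and $\theta_0=\infty$.
\end{Proof}

The strategy of the network does not depend on which node is the user. Therefore, the upper bounds of Theorems~\ref{th:value} and \ref{th:variance} hold for all users at once, and they can be averaged over any set of users.

\section{Analysis of Age in the Line Network}
We now consider a line of $H$ unit-rate links from $o$ to $z$. Here, $\mu=\Var(Z)=H$. Define
\begin{align}
\psi(\beta)=\begin{cases}\beta/2,&0<\beta\leq1,\\ 1-\frac{1}{2\beta},&\beta>1.\end{cases}
\end{align}
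In the following theorem, we remove the factor of $5$ for this network.

\begin{theorem}\label{th:line}
For the unit-rate line with $H\geq2$ links, every $N_{sub}\geq2$ and every $\alpha>0$,
\begin{align}\label{eq:line}
\Delta^*=H+\frac{H}{N_{sub}-1}\,\psi\Big(\frac{\alpha}{N_{sub}}\Big)+O\big(\sqrt{H\log H}\big).
\end{align}
If $\alpha\leq1$, the same formula holds for $\Delta_1^*$.
\end{theorem}

\begin{Proof}
Let $U=uH$ and $\beta=\alpha\epsilon$. On the line, $\partial S$ consists of the single link at which the update waits. The rule that always blocks this link has $d=U$ and $k=(1+u)H=U/\epsilon$. We apply Lemma~\ref{lem:chase} with $c=\min\{1,\beta\}$ and let $P$ decrease to $U/\beta$. This gives $\Delta^*\geq H+U\psi(\beta)$. If $\alpha\leq1$, then $P\geq(1+u)H$, and we also get $\Delta_1^*\geq H+U\psi(\beta)-2\sqrt H$.

For the upper bound, we may assume $r\leq H$. Fix an attack. For an integer $s\in[1,T]$, let $K_s$ be the total time during which the link at which update $s$ waits is blocked. Blocking on the other links does not affect $D_s$. We apply (\ref{eq:up}) with $\theta=0$ and with $\theta=\epsilon$. With probability at least $1-4H^{-4}$,
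\begin{align}\label{eq:linegood}
d_s:=(D_s-H-r)^+\leq\min\{U,\epsilon K_s\}.
\end{align}
We call $s$ good in this case. By (\ref{eq:bad}), the opposite case contributes $O(1)$ to $\E D_s$.

We group the good integers by their delivery time $s+D_s$. Two updates that wait at the same link at the same time move together afterwards, and so they belong to the same group. Hence, the values $K_s$ of the smallest members of the groups sum to at most $\alpha T$. By (\ref{eq:linegood}), their values $d_s$ sum to at most $\beta T$.

Consider a group with $n$ members and smallest member $s$. The members are distinct integers with a common delivery time, so their delays sum to at most
\begin{align}
nD_s-\frac{n(n-1)}{2}\leq n\Big(H+r+\frac12\Big)+nd_s-\frac{n^2}{2}.
\end{align}
For all $d,q\in[0,U]$, we have
\begin{align}\label{eq:tangent}
nd-\frac{n^2}{2}\leq\frac{q^2}{2U}\,d+(U-q)n.
\end{align}
Indeed, both sides are affine in $d$, the case $d=0$ is clear, and the case $d=U$ reduces to $(n-q)^2\geq0$. Summing over the groups and using (\ref{eq:area}), we obtain
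\begin{align}
\Delta^*\leq H+\frac{q^2\beta}{2U}+U-q+O(r).
\end{align}
The choice $q=U\min\{1,1/\beta\}$ gives (\ref{eq:line}).
\end{Proof}

Thus, uniform hopping with newest-first forwarding and the periodic chase form an equilibrium up to $O(\sqrt{H\log H})$. For $\alpha\leq N_{sub}$, the leading term of the increase is $\frac{\alpha\Var(Z)}{2N_{sub}(N_{sub}-1)}$. Hence, the constant $\frac32$ in Theorem~\ref{th:variance} cannot be lowered below $\frac12$. For large $H$, a budget of $\alpha=N_{sub}$ links already causes half of the damage of blocking all $H$ links permanently.

Theorem~\ref{th:value} also quantifies the benefit of disjoint routes. Consider $\ell\leq H$ internally disjoint unit-rate lines of $H$ links from $o$ to $z$, with $H$ large. Applying (\ref{eq:low}) to each line gives $0\leq H-\mu=O(\sqrt{H\log H})$. Blocking the $\ell$ links of $\partial S$ gives $\Psi(\theta)\geq u\mu(1-\theta\ell/\epsilon)$. The delivery time is at most the average of the $\ell$ crossing times. Applying $\Psi(\epsilon)=0$ to each line separately then gives $\E Z^b\leq H+\epsilon\E K^b/\ell$, so that $\Psi(\epsilon/\ell)\leq H-\mu$ for the whole network. Since $\Psi$ is convex, nonincreasing and nonnegative, it is within $H-\mu$ of $u\mu(1-\theta\ell/\epsilon)^+$. Therefore,
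\begin{align}
\Phi=uH\,\psi\Big(\frac{\alpha\epsilon}{\ell}\Big)+O\big(\sqrt{H\log H}\big).
\end{align}
Within the accuracy of Theorem~\ref{th:value}, using $\ell$ disjoint routes has the same effect as dividing the budget by $\ell$.

\section{General Conditions for Immunity}
In this section, we consider a sequence of networks with $\mu\to\infty$, where $N_{sub}$ and $\Lambda$ are fixed. We call the sequence \emph{immune} if $\Delta^*/\mu\to1$ for every fixed $\alpha>0$. For $X\subseteq E$, let $\mu_X$ be the average age when the links in $X$ are blocked permanently. For $x\in[0,u]^E$, define
\begin{align}\label{eq:m}
Z_x=\min_\Gamma\sum_{e\in\Gamma}\frac{(1+x_e)\xi_e}{\lambda_e},\qquad m(x)=\E Z_x.
\end{align}
This is the passage time with rates $\lambda_e/(1+x_e)$. The function $m$ is concave and nondecreasing, with $m(0)=\mu$ and $m(u\one_X)=\mu_X$.

We need the Gaussian form of Talagrand's inequality \cite{talagrand}, stated in \cite[eq.~(6)]{ledoux}. There is an absolute constant $C$ such that a smooth function $f$ of finitely many independent standard Gaussians satisfies
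\begin{align}\label{eq:talagrand}
\Var(f)\leq C\sum_i\frac{\|\partial_if\|_2^2}{1+\log\big(\|\partial_if\|_2/\|\partial_if\|_1\big)}.
\end{align}
By approximation, (\ref{eq:talagrand}) extends to locally Lipschitz $f$ such that $f$ and its gradient are square integrable.

The next theorem characterizes the immune networks. It shows that the sufficient condition $\Var(Z)=o(\mu)$ from Theorem~\ref{th:variance} is also necessary, once the network is allowed to slow down some links at a negligible cost.

\begin{theorem}\label{th:immune}
Fix $N_{sub}\geq2$ and $\Lambda$. For a sequence of networks with rates in $[1,\Lambda]$ and $\mu\to\infty$, the following are equivalent.
\begin{enumerate}
\item For every fixed $\alpha>0$, $\Delta^*/\mu\to1$.
\item For some fixed $\alpha>0$, $\Delta_1^*/\mu\to1$.
\item For every fixed $L>0$, $\max_{|X|\leq L\mu}\mu_X/\mu\to1$.
\item In each network, one can choose $x\in[0,u]^E$ such that $m(x)/\mu\to1$ and $\Var(Z_x)/\mu\to0$.
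\end{enumerate}
\end{theorem}

\begin{Proof}
By (\ref{eq:trivial}), 1) implies 2).

\emph{We show that 2) implies 3).} Suppose that 3) fails. Then there are $L,\gamma>0$ and, along a subsequence, sets $X$ with $|X|\leq L\mu$ and $\mu_X\geq(1+\gamma)\mu$. Let $\eta=\min\{\epsilon,\frac{\epsilon\gamma}{8L}\}$. Consider the unjammed network in which the rates in $X$ are multiplied by $1-\eta$. Let $h(S)$ now denote the mean time to reach $z$ from $S$ in this network, and let $\delta_e=h(S)-h(S+e)\geq0$. Since $\eta u\leq\frac{\eta}{1-\eta}\leq u$, the concavity of $m$ gives $h(\{o\})\geq(1+\eta\gamma)\mu$. The recursion for $h$ is
\begin{align}\label{eq:slowrec}
\sum_{e\in\partial S}\lambda_e\delta_e=1+\eta\sum_{e\in X\cap\partial S}\lambda_e\delta_e,
\end{align}
which also shows that $\sum_{e\in\partial S}\lambda_e\delta_e\leq2$.

In the original network, consider the rule that blocks one link of $\partial S$ with the largest value of $\lambda_e\delta_e$. Call this value $y(S)$. Dynkin's formula and (\ref{eq:slowrec}) give
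\begin{align}\label{eq:dynkin}
h(\{o\})=\E Z^b+\E\int_0^{Z^b}\Big(\eta\sum_{e\in X\cap\partial S_t}\lambda_e\delta_e-\epsilon y(S_t)\Big)dt.
\end{align}
Let $n_t=|X\cap\partial S_t|$. If $n_t\leq\epsilon/\eta$, the integrand is nonpositive. Otherwise, it is at most $2\eta\leq2\eta^2n_t/\epsilon$. Each link enters $\partial S_t$ at most once and leaves it at rate at least $\frac12$, so $\E\int_0^{Z^b}n_t\,dt\leq2L\mu$. Hence,
\begin{align}
d=\E Z^b-\mu\geq\eta\gamma\mu-\frac{4\eta^2L\mu}{\epsilon}\geq\frac{\eta\gamma\mu}{2}.
\end{align}
This rule has $d\leq\mu$ and $k=\E Z^b\leq2\mu$. For any $\alpha>0$, we apply Lemma~\ref{lem:chase} with $P=3\mu/\min\{\alpha,1\}$ and $c=d/P$. We get $\Delta_1^*-\mu\geq\frac{d^2}{2P}-2\sqrt\mu$, which is of order $\mu$. Thus, 2) fails.

\emph{We show that 3) implies 4).} Fix $\theta\in(0,\frac{1}{2\Lambda})$, and let $x$ maximize $m(x)-\theta\sum_ex_e$ over $[0,u]^E$. Comparing with $x=0$ gives $\theta\sum_ex_e\leq m(x)-\mu\leq\mu$. For a fixed $\eta>0$, the set $X=\{e:x_e>\eta\}$ therefore has at most $\frac{\mu}{\theta\eta}$ links, and $m(x)\leq(1+\eta)\mu_X$. Since $\eta$ is arbitrary, 3) gives $m(x)=\mu+o(\mu)$.

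Let $\Gamma$ be the almost surely unique minimizing path in (\ref{eq:m}). The function $m$ is differentiable, with
\begin{align}
g_e:=\frac{\partial m}{\partial x_e}(x)=\frac{\E[\xi_e\one\{e\in\Gamma\}]}{\lambda_e},\qquad \sum_eg_e\leq m(x)\leq2\mu.
\end{align}
If $g_e>\theta$, then $x_e=u$ by the optimality of $x$. Concavity gives $\sum_ex_eg_e\leq m(x)-\mu$. Hence,
\begin{align}\label{eq:heavy}
\sum_{e:\,g_e>\theta}g_e\leq\frac{m(x)-\mu}{u}=o(\mu).
\end{align}
Let $p_e=\Pp(e\in\Gamma)$. Since $\Pp(\xi_e\leq t)\leq t$, we have $\lambda_eg_e\geq\int_0^{p_e}(p_e-t)\,dt=p_e^2/2$. Thus, $p_e\leq\sqrt{2\Lambda\theta}$ whenever $g_e\leq\theta$.

We write $\xi_e=(\zeta_{e,1}^2+\zeta_{e,2}^2)/2$ with independent standard Gaussians $\zeta_{e,i}$. The derivative of $Z_x$ with respect to $\zeta_{e,i}$ is $\partial_{e,i}Z_x=(1+x_e)\zeta_{e,i}\one\{e\in\Gamma\}/\lambda_e$. Therefore,
\begin{align}
\sum_{i=1}^2\|\partial_{e,i}Z_x\|_2^2\leq8g_e,\qquad \|\partial_{e,i}Z_x\|_1\leq\sqrt{p_e}\,\|\partial_{e,i}Z_x\|_2.
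\end{align}
Using (\ref{eq:talagrand}) and (\ref{eq:heavy}), we obtain
\begin{align}
\Var(Z_x)\leq o(\mu)+\frac{16C\mu}{1+\frac14\log\frac{1}{2\Lambda\theta}}.
\end{align}
Letting $\theta$ tend to $0$ slowly enough along the sequence gives 4).

\emph{We show that 4) implies 1).} We keep each opportunity of link $e$ independently with probability $1/(1+x_e)$, and discard the others. For any attack, this can only increase the age. The attack remains admissible for the thinned network, whose rates lie in $[\frac12,\Lambda]$. We apply Theorem~\ref{th:variance} to the thinned network after doubling the unit of time. This gives
\begin{align}
\Delta^*\leq m(x)+O\big(\alpha\Lambda\Var(Z_x)\big)+O\big(\sqrt{\mu\log\mu}\big)=\mu+o(\mu),
\end{align}
which is 1).
\end{Proof}

We close this section with two applications. First, a sequence of networks with $|E|=O(\mu)$ is never immune, since $X=E$ violates 3). This includes unit-rate strips of any fixed width, with the source and the user at opposite ends. On such networks, one moving jammer with any fixed duty cycle raises the age by a constant fraction.

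Second, consider the lattice $\mathbb Z^n$ for a fixed $n\geq2$, with unit-rate links in both directions and with the user at graph distance $H$ from the source. Its passage time has a mean of order $H$ and a variance of $O(H/\log H)$ \cite{benaim}. By dominated convergence, the same holds in a sufficiently large finite box around the source and the user. Theorem~\ref{th:variance} then gives $\Delta^*/\mu=1+O\big((1+\alpha)/\log H\big)$, so these networks are immune.

\section{Conclusion}
In this paper, we studied the freshness game with diversity on arbitrary networks with Poisson transmissions, against an adaptive adversary with an energy budget. Up to an additive error of $O(\sqrt{\mu\log\mu})$, we determined the worst-case increase in the age of a user within a factor of $5$, and we bounded it by a multiple of the variance of the unjammed age. For the unit-rate line, we found the exact leading term. For growing networks with bounded rates, we showed that immunity to one moving jammer, immunity to every fixed budget, and immunity to $O(\mu)$ static jammers are the same property. We do not know the best constants in Theorems~\ref{th:value} and \ref{th:variance}. Our results also leave open slotted transmissions, link rates that adapt to the attack, and a matching lower bound for the age averaged over many users.

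\end{document}
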